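# Second Order Minimax Theorems for Lossy Joint Source-Channel Coding over an AVC without Uniqueness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy transmission of a memoryless source over a finite, unconstrained arbitrarily varying channel (AVC) is a zero-sum game between a jammer and an encoder and decoder who share no randomness. Vora and Kulkarni stated a second order minimax theorem for non-symmetrizable channels with a unique optimal state distribution, and suggested that it may fail without uniqueness. We show that uniqueness is not needed.

For every non-symmetrizable channel and every source of positive dispersion, the minimax and maximin values differ by $O(\ln n/\sqrt n)$ at blocklength $n$ and rates bounded away from zero and infinity. This holds even for deterministic codes. At an offset $\rho/\sqrt n$ from the threshold rate, both values converge to the limiting value of a single-letter Gaussian game. For sources of zero dispersion, this convergence holds for all but at most countably many $\rho$. The limit can differ from the Gaussian formula stated earlier, even under the earlier hypotheses.

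We also treat channels with positive random coding capacity and symmetrizability order $L\ge1$. Under a regularity condition, met by all binary input channels, and below an explicit distortion level, the minimax value converges for the same $\rho$ to the larger of $L/(L+1)$ and the limiting maximin value.

## I. Introduction

A control or sensing link that can be jammed must work at short delay and without a statistical model of the interference. The AVC describes such a link by letting an adversary select the channel law at each use. Vora and Kulkarni [1] studied the transmission of $k$ source symbols over $n$ uses of an AVC as a zero-sum game whose payoff is the probability of excess distortion. The encoder and decoder may randomize only privately. Their problem is then non-convex, and the upper (minimax) and lower (maximin) values need not agree.

The main theorem of [1] concerns rates $k/n$ within $O(1/\sqrt n)$ of the threshold of reliable transmission. It states that the two values have a common limit, given by a Gaussian formula. It assumes a non-symmetrizable channel and a unique capacity achieving state distribution. The authors suggest that the theorem may fail without uniqueness, and they leave deterministic codes aside because of a possible link with zero error capacity.

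Two difficulties arise in general. First, the encoder sees the source before choosing its input distribution, whereas the jammer does not. Second, a best response to an optimal distribution in the mutual information game need not itself be optimal, and such responses can change the value on the $1/\sqrt n$ scale. One therefore cannot just select a dispersion from the set of saddle points.

We obtain the following results for finite alphabets, no cost constraints and positive random coding capacity.

- For every non-symmetrizable AVC, the two values have a common second order limit, and deterministic codes attain it (Theorem 3.1). For sources of zero dispersion we exclude at most countably many rate offsets.
- For non-symmetrizable AVCs and sources of positive dispersion, the gap between the values is $O(\ln n/\sqrt n)$, uniformly over compact sets of positive rates (Theorem 3.2). The remainder terms in [1] decay like $(\ln n)^{-1/2}$.
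- For symmetrizable AVCs we find the second order limit of the upper value, under a regularity condition and a bound on the distortion level (Theorem 3.3).
- Under regularity conditions we evaluate the common limit explicitly (Theorem 3.4). We also show that the formula in [1] is not correct under its stated hypotheses (Proposition 3.5), although the equality of the two limits survives.

Our proofs compare both values with one finite game, in which the two sides choose types. Decoding by empirical mutual information with a source-dependent threshold follows Wang, Ingber and Kochman [4], and the source estimates follow Kostina and Verdú [5], [19]. As in [1], a short random tag replaces shared randomness, following Ahlswede [9]. Tests between pairs of codewords come from Csiszár and Narayan [10] and Hughes [11], and pruning a list with a short key appears in [14]. For symmetrizable channels the new step is that a forged codeword which cannot be rejected always helps the receiver decode the true one.

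The limit is shown to exist by combining o-minimality with sparse mixed strategies. These tools were applied to games in [16] and [17], respectively.

The closest work besides [1] is as follows. Kosut and Kliewer [2] give dispersion bounds for channel coding over an AVC, which match under a uniqueness condition, and we use their variance. Jose and Kulkarni [3] prove first order minimax theorems for compound channels. Polyanskiy [8] found that small shifts of the input distribution affect the dispersion of compound channels. Without a jammer, Yaguchi and Hayashi [6] observed that the encoder should switch dispersions according to the source block; see [7] for classical-quantum channels. The first order role of $L/(L+1)$ comes from list decoding [11]–[13].

Section II contains preliminaries and Section III states the results. Sections IV and V bound the two values. Section VI gives the asymptotic analysis, and Section VII concludes.

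## II. Preliminaries

### A. Notation

All alphabets are finite and logarithms are natural. Distances between distributions or kernels are in the maximum norm. Empirical entropy and mutual information are written $\hat H$ and $\hat I$. The variables $Z,Z'$ are independent standard normals, with distribution function $\Phi$ and density $\varphi$. Positive constants $c,c_0,c_1$ do not depend on the blocklength, and $c$ may change between occurrences.

We use standard estimates for types [18]. In particular, if $X$ is uniform on a type class of length $m$ and $y$ is a fixed sequence over a fixed alphabet, then

$$\mathbb P[m\hat I(X;y)\ge a]\le (m+1)^c e^{-a}.\tag{1}$$

For two independent such sequences $X,X'$, the same bound holds with $\hat I(X';y)+\hat I(X;X',y)$ in place of $\hat I(X;y)$.

### B. Arbitrarily varying channel

The channel $W(y|x,\theta)$ has input, output and state alphabets $\mathcal X,\mathcal Y,\mathcal T$, and acts memorylessly. For a distribution $q$ on $\mathcal T$, put $W_q=\sum_\theta q(\theta)W(\cdot|\cdot,\theta)$. Let $I(P,q)$ be the mutual information across $W_q$ with input law $P$. It is concave in $P$ and convex in $q$. Throughout, we assume

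$$C=\max_P\min_q I(P,q)>0.$$

The channel is *$l$-symmetrizable* if some kernel $\Psi$ makes

$$\sum_\theta W(y|x_0,\theta)\Psi(\theta|x_1,\dots,x_l)$$

symmetric in $x_0,\dots,x_l$. Let $L$ be the largest such $l$, so that $L=0$ means non-symmetrizable. We use two known results.

- Since $C>0$, the order $L$ is finite. At every rate below $C$ there are deterministic codes of all large lengths, with decoding lists of size $L+1$, whose average error tends to zero uniformly over state sequences [11], [12].
- If $L=0$, then at some positive rate there are deterministic codes of all large lengths whose average error decays exponentially, uniformly over state sequences [10, Lemma 5].

### C. Rate distortion function

The source is i.i.d. with law $P_S$ of full support on $\mathcal S$. The distortion $d$ on $\mathcal S\times\hat{\mathcal S}$ is finite, and extends to blocks by averaging. The level $\mathsf d$ satisfies

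$$\mathbb E\min_{\hat s}d(S,\hat s)<\mathsf d<\min_{\hat s}\mathbb E\,d(S,\hat s).$$

We also allow lossless transmission, meaning Hamming distortion with $\mathsf d=0$ and $|\mathcal S|\ge2$. Let $R>0$ be the rate distortion function at $\mathsf d$.

In the lossless case put $j(s)=-\ln P_S(s)$. In the lossy case the optimality conditions [19] provide $\lambda^*>0$, a law $Q^*$ on $\hat{\mathcal S}$, and the tilted information $j$, with the following properties. The kernel

$$T^*(\hat s|s)=Q^*(\hat s)e^{j(s)+\lambda^*(\mathsf d-d(s,\hat s))}$$

attains $R$ with mean distortion $\mathsf d$. Moreover, $\mathbb E j(S)=R$, and $\mathbb E e^{j(S)+\lambda^*(\mathsf d-d(S,\hat s))}\le1$ for all $\hat s$.

For a source block put $J=J(s)=\sum_{i=1}^k j(s_i)$. In both cases it follows that

$$\sum_{s\in\mathcal S^k}P_S^k(s)e^{J(s)}\,\mathbb I\{d(s,\hat s)\le\mathsf d\}\le1\qquad\text{for all }\hat s\in\hat{\mathcal S}^k.\tag{2}$$

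**Lemma 2.1.** For large $k$, there is an ordering $\hat s_1,\hat s_2,\dots$ of $\hat{\mathcal S}^k$ such that $w(s)=\inf\{w:d(s,\hat s_w)\le \mathsf d\}$ satisfies $\mathbb P[\ln w(S)>J+c_0\ln k]\le c_0/k$.

This is a version of [19, Lemma 2]. A proof is in the Appendix.

### D. Information quantities

Put $f(P,q)=I(P,q)-C$ and

$$\Pi_X=\{P:\min_q f(P,q)=0\},\qquad \Pi_\Theta=\{q:\max_P f(P,q)=0\}.$$

Both sets are nonempty, compact and convex. For $(X,\Theta,Y)\sim P\times q\times W$, let $i=\ln\frac{W_q(Y|X)}{PW_q(Y)}$ and define

$$V(P,q)=\operatorname{Var}\big(i-\mathbb E[i|X]-\mathbb E[i|\Theta]\big).$$

On $\Pi_X\times\Pi_\Theta$, the optimality conditions make both conditional means equal to $C$. There $V$ is the variance of $i$ used in [1]. Finally, put

$$V_S=\operatorname{Var}j(S),\qquad \sigma^2=\frac CR V_S,\qquad \mathsf d_2=\tfrac12\,\mathbb E\min_{\hat s}\big[d(S,\hat s)+d(S',\hat s)\big],$$

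where $S,S'$ are independent source letters.

## III. Problem Formulation

A stochastic code is a pair of kernels, from $\mathcal S^k$ to $\mathcal X^n$ and from $\mathcal Y^n$ to $\hat{\mathcal S}^k$. The jammer chooses a distribution on $\mathcal T^n$ and does not see the source or the input. The values of the game are

$$\underline\nu(k,n)=\max_{\rm jammer}\min_{\rm code}\mathbb P[d(S,\hat S)>\mathsf d],\qquad \overline\nu(k,n)=\min_{\rm code}\max_{\rm jammer}\mathbb P[d(S,\hat S)>\mathsf d].$$

Let $\overline\nu_{\rm det}$ be the upper value over deterministic codes, so that $\underline\nu\le\overline\nu\le\overline\nu_{\rm det}$. We consider sequences

$$\frac kn=\frac CR+\frac\rho{\sqrt n}+o\Big(\frac1{\sqrt n}\Big),\qquad t=\rho R.\tag{3}$$

The limits are described by a single-letter game. Put $U=t+\sigma Z'$, and for $\lambda>0$ define

$$H_\lambda(u;P,q)=\mathbb P\big[\lambda f(P,q)+\sqrt{V(P,q)}\,Z<u\big],$$

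$$\Gamma_\lambda(t)=\sup_\mu\ \mathbb E\Big[\inf_P\int H_\lambda(U;P,q)\,\mu(dq)\Big].$$

Here $\mu$ ranges over Borel probability measures on the simplex of state distributions. Thus the jammer randomizes over $q$, and the encoder chooses $P$ after seeing the source fluctuation $U$.

**Theorem 3.1.**

(a) The limit $\Gamma(t)=\lim_{\lambda\to\infty}\Gamma_\lambda(t)$ exists for every $t$. It is nondecreasing, so it has at most countably many discontinuities. It has none if $V_S>0$, or if $V(P,q)>0$ whenever $I(P,q)=C$.

(b) If $\Gamma$ is continuous at $t$, then $\underline\nu(k,n)\to\Gamma(t)$ along (3). If the AVC is also non-symmetrizable, then

$$\lim\underline\nu(k,n)=\lim\overline\nu(k,n)=\lim\overline\nu_{\rm det}(k,n)=\Gamma(t).$$

**Theorem 3.2.** Let the AVC be non-symmetrizable, let $V_S>0$, and fix $b>1$. There is a constant $c$ such that, for all $n\ge2$ and $n/b\le k\le bn$,

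$$0\le\overline\nu_{\rm det}(k,n)-\underline\nu(k,n)\le \frac{c\ln n}{\sqrt n}.$$

The remaining theorems use the following regularity conditions.

- **(R1)** For some $q^\circ\in\Pi_\Theta$, every maximizer of $I(\cdot,q^\circ)$ lies in $\Pi_X$.
- **(R2)** For some $P^\circ\in\Pi_X$, every minimizer of $I(P^\circ,\cdot)$ lies in $\Pi_\Theta$.

Neither condition requires uniqueness. Condition (R1) holds whenever some $W_q$ with $q\in\Pi_\Theta$ has a unique capacity achieving input. In particular, it holds for all binary input channels.

**Theorem 3.3.** Let $L\ge1$, let $\Gamma$ be continuous at $t$, and consider (3).

(a) If $\mathsf d<\mathsf d_2$, then $\liminf\overline\nu(k,n)\ge\max\{\Gamma(t),\frac L{L+1}\}$.

(b) If (R1) holds, then $\limsup\overline\nu_{\rm det}(k,n)\le\max\{\Gamma(t),\frac L{L+1}\}$.

Under both hypotheses, the gap $\overline\nu-\underline\nu$ therefore tends to $\max\{0,\frac L{L+1}-\Gamma(t)\}$. The condition $\mathsf d<\mathsf d_2$ always holds for lossless transmission.

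To evaluate $\Gamma$, take $P\in\Pi_X$ and $\zeta\in[0,\infty)^{\mathcal X}$, and put

$$\Delta(P,\zeta,q)=\begin{cases}\sum_x\zeta(x)\big[D(W_q(\cdot|x)\|PW_q)-C\big],& I(P,q)=C,\\ +\infty,& I(P,q)>C,\end{cases}$$

with $0\cdot\infty=0$. Define

$$\Gamma^{(1)}(t)=\sup_\mu\mathbb E\Big[\inf_{P\in\Pi_X,\ \zeta}\int\mathbb P\big[\Delta(P,\zeta,q)+\sqrt{V(P,q)}Z<U\,\big|\,U\big]\,\mu(dq)\Big],$$

$$\Gamma^{(2)}(t)=\sup_{\mu:\ \mu(\Pi_\Theta)=1}\mathbb E\Big[\inf_{P\in\Pi_X}\int\mathbb P\big[\sqrt{V(P,q)}Z<U\,\big|\,U\big]\,\mu(dq)\Big].$$

**Theorem 3.4.** Under (R1), the functions $\Gamma$ and $\Gamma^{(1)}$ have the same continuity points and agree at them. Under (R1) and (R2), the same is true of $\Gamma$ and $\Gamma^{(2)}$.

With a single state, $\Gamma^{(2)}$ is the switched law of [6]. If $V$ equals a constant $V_C>0$ on $\Pi_X\times\Pi_\Theta$, then $\Gamma^{(2)}(t)=\Phi(t/\sqrt{V_C+\sigma^2})$, which is the formula of [1, Theorem 3.3]. Without regularity, that formula can fail even when $V$ is constant on this set.

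**Proposition 3.5.** There is a non-symmetrizable AVC for which $\Pi_\Theta$ is a singleton, $V$ is a positive constant on $\Pi_X\times\Pi_\Theta$, and $\Gamma(0)<\frac12$ for every source with $V_S>0$.

## IV. Lower Bound on the Maximin Value

### A. A game over types

Let $P,q$ be types of length $m$. Send a uniformly chosen sequence $X$ of type $P$ under a state sequence of type $q$, and put

$$F_m(a;P,q)=\mathbb P[m\hat I(X;Y)<a].$$

By permutation invariance, we obtain the same probability if the input is fixed and the state sequence is uniform on its type class. For a nonempty set $\mathcal K$ of input types, define

$$G^{\mathcal K}_{k,m}(\tau)=\max_\mu\mathbb E\Big[\min_{P\in\mathcal K}\sum_q\mu(q)F_m(J+\tau;P,q)\Big],$$

where $\mu$ ranges over distributions on state types. We omit $\mathcal K$ when it contains all types.

**Theorem 4.1.** Let $0\le\ell<n$, $m=n-\ell$, and $\tau=(|\mathcal X||\mathcal Y|+|\mathcal Y|+1)\ln(n+1)+\ell\ln|\mathcal Y|$. Then

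$$\underline\nu(k,n)\ge G_{k,m}(-\tau)-1/n.$$

*Proof.* Let $\mu$ attain $G_{k,m}(-\tau)$. On the first $m$ uses, the jammer draws $q\sim\mu$ and then a uniform sequence of type $q$. On the other uses it fixes a state. Let $X,Y$ be the first $m$ inputs and outputs. Conditioning on $S$ and $X$ shows that, for any code, the event $B=\{m\hat I(X;Y)<J-\tau\}$ has probability at least $G_{k,m}(-\tau)$.

The induced channel $\bar W(y|x)$ depends only on the joint type of $(x,y)$. Counting the sequences $y$ with a given joint type gives

$$\bar W(y|x)\le(m+1)^{|\mathcal X||\mathcal Y|}e^{m\hat I(x;y)-m\hat H(y)}.$$

On $B$, this is at most $(m+1)^{|\mathcal X||\mathcal Y|}e^{J(s)-\tau-m\hat H(y)}$, which does not depend on $x$.

Bound the probability of the last $\ell$ outputs by one. Sum over the inputs, then over $s$ using (2), and then over $\hat s$ and the outputs using $\sum_ye^{-m\hat H(y)}\le(m+1)^{|\mathcal Y|}$. This gives

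$$\mathbb P[B,\ d(S,\hat S)\le\mathsf d]\le(m+1)^{|\mathcal X||\mathcal Y|+|\mathcal Y|}|\mathcal Y|^\ell e^{-\tau}\le1/n.\qquad\blacksquare$$

### B. The symmetrizing attack

The standard attack from list decoding [11] depends on the code, so it bounds only the upper value.

**Lemma 4.2.** If $\mathsf d<\mathsf d_2$, then $\liminf_{k\to\infty}\inf_n\overline\nu(k,n)\ge L/(L+1)$.

*Proof.* Let $S_0$ be the source block. The jammer draws independent copies $S_1,\dots,S_L$, encodes them independently, and applies $\Psi$ letter by letter. The law of $(S_0,\dots,S_L,\hat S)$ is then symmetric in its first $L+1$ entries.

Suppose one reproduction is within distortion $\mathsf d$ of two of these blocks, $s$ and $s'$. Then

$$\frac1k\sum_i\min_{\hat s}[d(s_i,\hat s)+d(s_i',\hat s)]\le2\mathsf d<2\mathsf d_2.$$

By the law of large numbers, this has probability $o(1)$, uniformly over codes. Hence $(L+1)\mathbb P[d(S_0,\hat S)\le\mathsf d]\le1+o(1)$. ∎

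## V. Upper Bound on the Minimax Value

In this section $n/b\le k\le bn$ and $n$ is large.

### A. Deterministic codes

**Lemma 5.1.** $\overline\nu_{\rm det}(k,n)\le\overline\nu(k,n)+e^{-cn}$.

*Proof.* Start from an optimal stochastic code, and sample the encoder's output independently for each $s$. For a fixed state sequence $\theta$, the error becomes a sum of independent terms in $[0,P_S^k(s)]$. The squared ranges sum to at most $\beta_1=\max_sP_S^k(s)$. By Hoeffding's inequality and a union bound, some realization raises the error by at most $\sqrt{\beta_1(n\ln|\mathcal T|+1)}$ for every $\theta$.

Next sample the decoder's output independently for each $y$. The contribution of $y$ to the success probability is at most $\min\{\mathbb P[Y=y|\theta],\beta_2\}$, where $\beta_2=\max_{\hat s}\mathbb P[d(S,\hat s)\le\mathsf d]$. The squared ranges sum to at most $\beta_2$, so the same argument applies.

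Both $\beta_1$ and $\beta_2$ are exponentially small in $k$. For $\beta_2$, this follows from $\mathsf d<\min_{\hat s}\mathbb E\,d(S,\hat s)$. ∎

### B. A codebook lemma

The next lemma confines the false candidates for each state sequence to a small fixed set. Its proof is in the spirit of the disjointness lemma of Erdős and Tetali [15].

Let $(X_\alpha)_{\alpha\in\mathcal I}$ be finitely many independent random codewords of length $m$. Let the transmitted index $\mathsf A\sim\pi$ be independent of them. For each $B\subset\mathcal I$ of size one or two, suppose a rule depending only on $(X_\alpha)_{\alpha\in B}$ and $y$ decides whether $B$ is a *witness* for $y$. Put $r=\lceil m\ln|\mathcal T|\rceil+2$.

**Lemma 5.2.** Let $\beta>0$. Suppose that, for all $y$ and all $F\subset\mathcal I$ with $|F|\le3r$,

$$\sum_{B\not\subset F}\mathbb P[B\text{ is a witness for }y\mid(X_\alpha)_{\alpha\in F}]\le\beta\quad\text{almost surely}.\tag{4}$$

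Then, with probability at least $1-e^{-2}$, the codebook has the following property. For every $\theta\in\mathcal T^m$ there is a set $F_\theta$ with $|F_\theta|\le3r$ such that, under $\theta$, all witnesses for $Y$ lie in $F_\theta\cup\{\mathsf A\}$ with probability at least $1-e\beta$.

*Proof.* Fix $\theta$. Put $M_0(F)=1$. For $1\le h\le r$ and $|F|\le3(r-h)$, define

$$M_h(F)=\sum_{\alpha,y}\pi(\alpha)W^m(y|X_\alpha,\theta)\sum_{B\not\subset F\cup\{\alpha\}}\mathbb I\{B\text{ is a witness for }y\}\,M_{h-1}(F\cup\{\alpha\}\cup B).$$

We claim that the mean of $M_h(F)$, given the codewords in $F$, is at most $\beta^h$. In each term, first condition on the codewords in $F\cup\{\alpha\}\cup B$ and use induction on $h$. Then condition on those in $F\cup\{\alpha\}$ and use (4). Summing over $y$ and $\alpha$ proves the claim.

If no set $F_\theta$ works, induction gives $M_r(\emptyset)\ge(e\beta)^r$. By Markov's inequality this has probability at most $e^{-r}$. Finally, $|\mathcal T|^me^{-r}\le e^{-2}$. ∎

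### C. Stochastic source-channel code and upper bound

By Section II-B, there is a list code of length $\ell=\lceil c\ln n\rceil$ with $K\ge n^6$ messages, list size $L+1$ and worst case average error $\varepsilon_n\to0$. If $L=0$, we may take $\varepsilon_n\le1/n$. Since $K(1-\varepsilon_n)\le(L+1)|\mathcal Y|^\ell$, the number $K$ is polynomial in $n$. We call these messages *tags*, and put $m=n-\ell$.

*Codebook.* Fix a set $\mathcal K$ of input types of length $m$ and an integer $\bar w\le|\hat{\mathcal S}|^k$. An index is a triple $\alpha=(\kappa,P,w)$, with a tag $\kappa$, a type $P\in\mathcal K$, and $w\le\bar w$. The codewords $X_\alpha$ are independent, each uniform on its type class. The singleton $\{\alpha\}$ is a witness for $y$ if

$$m\hat I(X_\alpha;y)\ge\ln w+c_1\ln n.$$

By (1), singletons contribute at most $K(m+1)^cn^{-c_1}(1+\ln\bar w)$ to (4). Fix $c_1$ so that this is at most $1/(2n)$. We allow any rule for pairs that contributes at most $1/(2n)$ as well. A *candidate* is an index that belongs to some witness.

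*Encoder.* Put $\tau=c_1\ln n+c_0\ln k$. By von Neumann's minimax theorem, there is a conditional law of $P\in\mathcal K$ given $J$ such that

$$\mathbb E F_m(J+\tau;P,q)\le G^{\mathcal K}_{k,m}(\tau)\quad\text{for every state type }q.$$

The encoder draws $P$ from this law, and independently draws a uniform tag $\kappa$. It takes $w=w(S)$ if $w(S)\le\bar w$, and $w=1$ otherwise. With $\mathsf A=(\kappa,P,w)$, it sends $X_{\mathsf A}$ followed by the list codeword of $\kappa$. Write $P_\alpha$ for the type of $X_\alpha$, and $Y$ for the first $m$ outputs.

*Choice of the codebook.* Some codebook satisfies the conclusion of Lemma 5.2 with $\beta=1/n$, and also the following for all $\theta\in\mathcal T^m$ and $x'\in\mathcal X^m$.

- **(C1)** The probability that $\{\mathsf A\}$ is not a witness is at most $G^{\mathcal K}_{k,m}(\tau)+O(1/n)$.
- **(C2)** With probability at least $1-2n^{-2}$, the joint type of $(X_{\mathsf A},x',\theta,Y)$ is within $n^{-1/4}$ of $P_{\mathsf A}\times(\text{joint type of }x',\theta)\times W$.

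Indeed, (C1) holds on average over codebooks, by Lemma 2.1. The average failure probability in (C2) is at most $(m+1)^ce^{-2m/\sqrt n}$. To see this, compare the uniform law on a type class with the i.i.d. law and apply Hoeffding's inequality.

Given the codebook, each of these probabilities has the form $\sum_\alpha\pi(\alpha)h_\alpha(X_\alpha)$ with $0\le h_\alpha\le1$. Since $\max_\alpha\pi(\alpha)\le1/K\le n^{-6}$, it exceeds its mean by $n^{-2}$ with probability at most $e^{-2n^2}$. A union bound over $(\theta,x')$ completes the choice.

*The good event.* For every state sequence, with $\theta$ its first $m$ entries, the following hold together with probability at least $1-\varepsilon_n-O(1/n)$.

- **(E1)** The decoded list of tags contains $\kappa$, and no member of $F_\theta$ has tag $\kappa$.
- **(E2)** Every candidate lies in $F_\theta\cup\{\mathsf A\}$.
- **(E3)** The approximation in (C2) holds for $x'=X_{\alpha'}$, for every $\alpha'\in F_\theta$.

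Here we used $|F_\theta|=O(n)$, and the fact that $F_\theta$ does not depend on $\kappa$.

**Theorem 5.3.** With $m$ and $\tau$ as above, $\underline\nu(k,n)\le G_{k,m}(\tau)+O(1/n)$. If $L=0$, the same bound holds for $\overline\nu(k,n)$.

*Proof.* Take all types, $\bar w=|\hat{\mathcal S}|^k$, and no pair witnesses. Let $L=0$. The decoder finds a candidate with the decoded tag and outputs the corresponding $\hat s_w$. On the good event, if $\{\mathsf A\}$ is a witness, then $\mathsf A$ is the only such candidate. Now apply (C1) and Lemma 2.1.

For any $L$, the same bound holds under every state sequence if the decoder is told $\kappa$. Against a fixed jammer strategy, fixing the best value of $\kappa$ gives a stochastic code with no larger error. This bounds $\underline\nu$. ∎

### D. Symmetrizable channels

Fix $\bar P$ in the relative interior of $\Pi_X$, and let $\mathcal X^\circ$ be its support. For $\eta\in(0,1)$, put

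$$\Pi^\eta=(1-\eta)\Pi_X+\eta\bar P.$$

This is a compact subset of the relative interior of $\Pi_X$, and all its members have support $\mathcal X^\circ$. Call a kernel from $\mathcal X^\circ$ to $\mathcal Y$ *$\delta$-admissible* if it is within $\delta$ of the restriction of some $W_q$.

The next lemma says that, when two codewords can each be explained as the true one, decoding them jointly leaves a positive rate margin.

**Lemma 5.4.** For each $\eta$ there is $\delta_1>0$ with the following property. Let $P,P'\in\Pi^\eta$. Let $\Lambda(y|x,x')$ be a kernel on $\mathcal X^\circ\times\mathcal X^\circ$ whose sections $\Lambda(\cdot|\cdot,x')$ and $\Lambda(\cdot|x,\cdot)$ are all $\delta_1$-admissible. Then every law of $(X,X',Y)$ within $\delta_1$ of $P\times P'\times\Lambda$ satisfies

$$\begin{gathered}I(X;X',Y)\ge C+\delta_1,\qquad I(X';X,Y)\ge C+\delta_1,\\ I(X';Y)+I(X;X',Y)\ge2C+\delta_1.\end{gathered}\tag{5}$$

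*Proof.* By compactness, it suffices to prove the strict inequalities with $\delta_1=0$. Averaging the sections shows that $(X,Y)\sim P\times W_q$ and $(X',Y)\sim P'\times W_{q'}$ for some $q,q'$. Thus $I(X;Y)$ and $I(X';Y)$ are both at least $C$. By symmetry, we need only exclude $I(X;X',Y)=C$.

Suppose this equality holds. Then $I(P,q)=C$, and $X-Y-X'$ is a Markov chain. On $\Pi_X$, the concave function $I(\cdot,q)$ is at least $C$, with equality at the relative interior point $P$. It is therefore constant on $\Pi_X$. Strict concavity of the output entropy gives $P'W_q=PW_q=:Q$, which is the law of $Y$.

Put $i(x,y)=\ln(W_q(y|x)/Q(y))$. Along the segment from $q$ to $q'$, the output law under $P'$ remains $Q$. So the right derivative of $I(P',\cdot)$ at $q$ along this segment is $\mathbb E\,i(X',Y)-C$, possibly $-\infty$. Since $q$ minimizes $I(P',\cdot)$, we get

$$\mathbb E\,i(X',Y)\ge C.$$

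On the other hand, independence of $X$ and $X'$ and the Markov property give, for $x,x'\in\mathcal X^\circ$,

$$P(x)=\mathbb P[X=x|X'=x']=P(x)\sum_yW_{q'}(y|x')e^{i(x,y)}.$$

Set $x=x'$, divide by $P(x)$, and average over $P'$. This gives $\mathbb E\,e^{i(X',Y)}=1$, so $\mathbb E\,i(X',Y)\le0$ by Jensen's inequality. This contradicts $C>0$. ∎

**Theorem 5.5.** For each $\eta$ there is $\delta\in(0,1)$ such that, with $\mathcal K$ the set of types within $2\delta$ of $\Pi^\eta$, along (3),

$$\overline\nu(k,n)\le\max\Big\{G^{\mathcal K}_{k,m}(\tau),\frac L{L+1}\Big\}+o(1).$$

*Proof.* Take $\delta=\min\{\delta_1/8,\ \frac\eta4\min_{x\in\mathcal X^\circ}\bar P(x)\}$. Every type in $\mathcal K$ is then bounded away from zero on $\mathcal X^\circ$. Take

$$\bar w=\min\{|\hat{\mathcal S}|^k,\lfloor e^{m(C+\delta_1/8)}\rfloor\}.$$

Then $|\mathcal I|\le e^{m(C+\delta_1/4)}$. Since $J/m\to C$ in probability, Lemma 2.1 gives $\mathbb P[w(S)>\bar w]\to0$.

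Declare $\{\alpha,\alpha'\}$ a witness for $y$ if the joint type of $(X_\alpha,X_{\alpha'},y)$ satisfies (5). By (1), pairs with one or two members outside $F$ contribute to (4) at most

$$(m+1)^c\big(3r|\mathcal I|e^{-m(C+\delta_1)}+|\mathcal I|^2e^{-m(2C+\delta_1)}\big)\le1/(2n).$$

*Decoder.* Say that $\alpha$ *withstands* $\alpha'$ if the conditional type $\hat\Lambda(y|x,x')$ of $Y$ given $(X_\alpha,X_{\alpha'})$ is defined on $\mathcal X^\circ\times\mathcal X^\circ$, and $\hat\Lambda(\cdot|\cdot,x')$ is $(\delta_1/2)$-admissible for every $x'\in\mathcal X^\circ$. A *survivor* is a candidate that withstands every other candidate. For each tag in the decoded list, the decoder retains one survivor with that tag, if there is one. It picks a retained index uniformly and outputs its reproduction word.

*Analysis.* Fix the state sequence and work on the good event. For $\alpha'\in F_\theta$, let $T_{\alpha'}$ be the conditional type of $\theta$ given $X_{\alpha'}$, and put

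$$\Lambda_{\alpha'}(y|x,x')=\sum_{\vartheta\in\mathcal T} T_{\alpha'}(\vartheta|x')W(y|x,\vartheta).$$

This kernel does not depend on $\mathsf A$, and its sections $\Lambda_{\alpha'}(\cdot|\cdot,x')$ are $0$-admissible. By (E3), the conditional type of $Y$ given $(X_{\mathsf A},X_{\alpha'})$ is $\Lambda_{\alpha'}+o(1)$ on $\mathcal X^\circ\times\mathcal X^\circ$. So $\mathsf A$ withstands every member of $F_\theta$. By (E1) and (E2), $\mathsf A$ is retained whenever it is a candidate.

There are now two cases, determined by $\theta$ and the codebook alone.

*Case 1: for some $\alpha'\in F_\theta$, all sections $\Lambda_{\alpha'}(\cdot|x,\cdot)$ are $\delta_1$-admissible.* The joint type of $(X_{\mathsf A},X_{\alpha'},Y)$ is within $4\delta+o(1)\le\delta_1$ of $P\times P'\times\Lambda_{\alpha'}$ for some $P,P'\in\Pi^\eta$. By Lemma 5.4, $\{\mathsf A,\alpha'\}$ is a witness. Thus $\mathsf A$ is one of at most $L+1$ retained indices, and the error is at most $L/(L+1)+o(1)$.

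*Case 2: every $\alpha'\in F_\theta$ has a section $\Lambda_{\alpha'}(\cdot|x,\cdot)$ that is not $\delta_1$-admissible.* Then no member of $F_\theta$ withstands $\mathsf A$. If $\{\mathsf A\}$ is a witness, $\mathsf A$ is therefore the only survivor. By (C1), the error is at most $G^{\mathcal K}_{k,m}(\tau)+o(1)$. ∎

## VI. Asymptotics and Minimax Theorems

### A. Gaussian approximation

**Lemma 6.1.** The function $V$ is continuous. In the experiment defining $F_m$, the Lévy distance between the law of $\sqrt m(\hat I(X;Y)-I(P,q))$ and $\mathcal N(0,V(P,q))$ tends to zero, uniformly over types $P,q$.

The proof is in the Appendix.

Let $\Gamma^{\eta,\delta}_\lambda$ be $\Gamma_\lambda$ with $P$ restricted to lie within $\delta$ of $\Pi^\eta$. Consider (3), with $m=n-O(\ln n)$ and any $\tau$ with $|\tau|=O(\ln n)$. For every $\varepsilon>0$ and all large $n$,

$$\Gamma_{\sqrt m}(t-\varepsilon)-\varepsilon\le G_{k,m}(\tau)\le\Gamma_{\sqrt m}(t+\varepsilon)+\varepsilon,\tag{6}$$

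$$G^{\mathcal K}_{k,m}(\tau)\le\Gamma^{\eta,\delta}_{\sqrt m}(t+\varepsilon)+\varepsilon,\tag{7}$$

where $\mathcal K$ is the set of types within $2\delta$ of $\Pi^\eta$. To see this, make three replacements, each of which costs an $o(1)$ shift in $u$ and an $o(1)$ additive error.

1. Lemma 6.1 replaces $F_m(mC+\sqrt m\,u;P,q)$ by $H_{\sqrt m}(u;P,q)$.
2. Rounding $P$ or $q$ to a type changes $\sqrt m f$ by $O(\ln m/\sqrt m)$ and $V$ by $o(1)$, uniformly. So types may be replaced by arbitrary distributions.
3. The variable $(J+\tau-mC)/\sqrt m$ converges in law to $U$. For each $\mu$, the function averaged over it is nondecreasing with values in $[0,1]$. So this variable may be replaced by $U$, uniformly in $\mu$.

### B. Localization of the input

**Lemma 6.2.** Assume (R1), and fix $t$ and $\varepsilon\in(0,1)$. There is $\eta\in(0,1)$ such that, for every $\delta\in(0,1)$ and all sufficiently large $\lambda$,

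$$\Gamma^{\eta,\delta}_\lambda(t)\le\Gamma_\lambda(t+2\varepsilon)+3\varepsilon.$$

*Proof.* Choose $u_0$ with $\mathbb P[|U|>u_0]\le\varepsilon$. Put $P_\eta=(1-\eta)P+\eta\bar P$ and $q_\eta=(1-\eta)q+\eta q^\circ$. Concavity and convexity give

$$f(P_\eta,q)\ge(1-\eta)f(P,q),\qquad f(P,q_\eta)\le(1-\eta)f(P,q)+\eta f(P,q^\circ)\le(1-\eta)f(P,q).$$

The function $\sqrt V$ is bounded and uniformly continuous. Discard an event of probability $\varepsilon$ on which $|Z|$ is large. Then, for small $\eta$, all $\lambda,P,q$, and $|u|\le u_0+1$,

$$H_\lambda(u;P_\eta,q)\le H_\lambda(u+\varepsilon;P,q)+\varepsilon,\qquad H_\lambda(u;P,q)\le H_\lambda(u+\varepsilon;P,q_\eta)+\varepsilon.\tag{8}$$

Put $P'=P$ if $P$ is within $\delta$ of $\Pi_X$, and $P'=(1-\delta)\bar P+\delta P$ otherwise. We claim that, for large $\lambda$, all $P,q$, and $|u|\le u_0$,

$$H_\lambda(u+\varepsilon;P',q)\le H_\lambda(u+2\varepsilon;P,q_\eta)+\varepsilon.\tag{9}$$

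If $P$ is within $\delta$ of $\Pi_X$, this is (8). Otherwise, (R1) and compactness give $f(P,q^\circ)\le-\gamma$ for some $\gamma=\gamma(\delta)>0$. There are two possibilities.

- If $f(P,q)\le\eta\gamma/2$, then $f(P,q_\eta)\le-\eta\gamma/2$. The right side of (9) is at least one for large $\lambda$.
- If $f(P,q)>\eta\gamma/2$, then $f(P',q)\ge\delta\eta\gamma/2$. The left side is at most $\varepsilon$ for large $\lambda$.

The distribution $(P')_\eta$ is within $\delta$ of $\Pi^\eta$. By (8) and (9),

$$H_\lambda(u;(P')_\eta,q)\le H_\lambda(u+2\varepsilon;P,q_\eta)+2\varepsilon.$$

Integrate over any $\mu$, take the infimum over $P$, and average over $U$. The image of $\mu$ under $q\mapsto q_\eta$ is a strategy in the unrestricted game, so the lemma follows. ∎

### C. Proof of the minimax theorems

*Proof of Theorem 3.1(a).* We use three published facts.

- The real field with exponentiation is o-minimal [20]. That is, every subset of $\mathbb R$ defined by a first order formula in $+,\times,<,\exp$ and real constants is a finite union of points and intervals.
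- A definable family of sets in an o-minimal structure has finite Vapnik–Chervonenkis (VC) dimension [21, Ch. 5].
- For a Borel parametrized family of finite VC dimension and $\varepsilon>0$, there is $N'$ such that every probability measure is within $\varepsilon$, on all sets of the family, of the empirical measure of some $N'$ points [22].

Fix $t$ and an integer $N$. Replace $Z$ and $U$ by uniform laws on $N$ quantiles each, $z_1,\dots,z_N$ and $u_1,\dots,u_N$. Their distribution functions change by at most $1/N$. By monotonicity, $\Gamma_\lambda(t)$ changes by at most $2/N$.

The functions $f$ and $V$ are definable. Hence the sets

$$\{q:\lambda f(P,q)+\sqrt{V(P,q)}\,z<u\},$$

indexed by $(\lambda,P,z,u)$, have finite VC dimension. So there is $N'$, independent of $\lambda$, such that $\Gamma_\lambda(t)$ is within $3/N$ of

$$\max_{q_1,\dots,q_{N'}}\frac1N\sum_{a=1}^N\min_P\frac{\#\{(h,l):\lambda f(P,q_h)+\sqrt{V(P,q_h)}\,z_l<u_a\}}{NN'}.$$

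This is a definable function of $\lambda$ that takes finitely many values. By o-minimality it is eventually constant. Thus the upper and lower limits of $\Gamma_\lambda(t)$ differ by at most $6/N$. Since $N$ is arbitrary, the limit exists. It is nondecreasing because each $\Gamma_\lambda$ is.

If $\sigma>0$, then $|\Gamma_\lambda(t)-\Gamma_\lambda(t')|\le|t-t'|/\sigma$, by comparing the laws of $U$ in total variation. Suppose instead that $\sigma=0$ and $V>0$ on $\{f=0\}$. Then $V$ is bounded below on $\{|f|\le\delta\}$ for some $\delta>0$. On this set, $H_\lambda$ is uniformly Lipschitz in $u$. Off it, $H_\lambda$ tends to $0$ or $1$ according to the sign of $f$, uniformly for bounded $u$. In both cases $\Gamma$ is continuous. ∎

*Proof of Theorem 3.1(b).* Apply Theorems 4.1 and 5.3 with the same $\ell=O(\ln n)$. By (6) and part (a),

$$\Gamma(t-)\le\liminf\underline\nu\le\limsup\underline\nu\le\Gamma(t+).$$

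If $L=0$, Theorem 5.3 and Lemma 5.1 give the same upper bound for $\overline\nu_{\rm det}$. ∎

*Proof of Theorem 3.2.* Theorems 4.1 and 5.3 and Lemma 5.1 give, for some $\tau=O(\ln n)$,

$$\overline\nu_{\rm det}-\underline\nu\le G_{k,m}(\tau)-G_{k,m}(-\tau)+O(1/n).$$

Each $\mu$ defines a nondecreasing function $\psi(a)=\min_P\sum_q\mu(q)F_m(a;P,q)$ with values in $[0,1]$. Its superlevel sets are half-lines, so

$$\mathbb E\psi(J+\tau)-\mathbb E\psi(J-\tau)\le\sup_a\mathbb P[|J-a|\le\tau].$$

Since $V_S>0$, the Berry–Esseen theorem bounds the right side by $c(\tau+1)/\sqrt k$. This bound does not depend on $\mu$. Small $n$ are covered by enlarging the constant. ∎

*Proof of Theorem 3.3.* Part (a) follows from Lemma 4.2, Theorem 3.1 and $\overline\nu\ge\underline\nu$.

For (b), fix $\varepsilon$. Take $\eta$ from Lemma 6.2 applied at $t+\varepsilon$, and then take $\delta$ from Theorem 5.5. With (7) and Lemma 5.1, we obtain

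$$\limsup\overline\nu_{\rm det}\le\max\Big\{\Gamma(t+3\varepsilon)+4\varepsilon,\ \frac L{L+1}\Big\}.$$

Let $\varepsilon\downarrow0$. ∎

### D. Evaluation of the limit

*Proof of Theorem 3.4.* For the first assertion it suffices to prove $\Gamma^{(1)}(t-)\le\Gamma(t)\le\Gamma^{(1)}(t+)$ for all $t$, since both functions are nondecreasing.

*Lower bound.* Let $P$ be within $\delta$ of $P_0\in\Pi_X$. The inequality $I(P,q)\le\sum_xP(x)D(W_q(\cdot|x)\|P_0W_q)$ gives

$$\lambda f(P,q)\le\Delta(P_0,\lambda P,q).$$

By uniform continuity of $V$, for small $\delta$ we have $\Gamma^{\eta,\delta}_\lambda(t)\ge\Gamma^{(1)}(t-\varepsilon)-\varepsilon$. Lemma 6.2 now gives the lower bound.

*Upper bound.* Take $\lambda_h\to\infty$ and measures $\mu_h$ that are within $o(1)$ of optimal for $\Gamma_{\lambda_h}(t)$. By compactness, assume $\mu_h\to\mu$ weakly. Fix $u$, $P\in\Pi_X$ and $\zeta$. For $\lambda>\|\zeta\|_1$, put

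$$P^\lambda=(1-\|\zeta\|_1/\lambda)P+\zeta/\lambda,\qquad g_\lambda(q)=\lambda f(P^\lambda,q).$$

The function $g_\lambda$ is continuous. By concavity and $f(P,q)\ge0$, it is nondecreasing in $\lambda$. Its limit is $\Delta(P,\zeta,q)$, by the formula for the directional derivative of mutual information. For each fixed $\lambda_0>\|\zeta\|_1$, weak convergence therefore gives

$$\limsup_h\int H_{\lambda_h}(u;P^{\lambda_h},q)\,\mu_h(dq)\le\int\mathbb P\big[g_{\lambda_0}(q)+\sqrt{V(P,q)}Z\le u\big]\,\mu(dq).$$

Let $\lambda_0\to\infty$, take the infimum over $(P,\zeta)$, and apply Fatou's lemma to the average over $U$. This gives $\Gamma(t)\le\Gamma^{(1)}(t+\varepsilon)$ for every $\varepsilon>0$.

*Second assertion.* On $\Pi_X\times\Pi_\Theta$ we have $D(W_q(\cdot|x)\|PW_q)\le C$ for all $x$. Hence $\Delta\le0$ there, and $\Gamma^{(2)}\le\Gamma^{(1)}$.

Conversely, assume (R2). Use $\zeta=0$ and the input $(1-\eta)P+\eta P^\circ$, with $P\in\Pi_X$. Then $\Delta=0$ for $q\in\Pi_\Theta$, and $\Delta=+\infty$ for all other $q$. Letting $\eta\downarrow0$ gives $\Gamma^{(1)}(t)\le\Gamma^{(2)}(t+)$. ∎

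### E. Two examples

**The binary adder.** Let $Y=X+\Theta$ with $X,\Theta\in\{0,1\}$. The unique saddle point is uniform, with $C=\frac12\ln2$ and $V=\frac14(\ln2)^2$. Conditions (R1) and (R2) hold.

The choice $\Theta=x_1$ symmetrizes the channel. It is not 2-symmetrizable: the triples with a single one force $\Psi(1|1,0)=1$, so $(1,1,0)$ gives output 2, which $(0,1,1)$ cannot give. Thus $L=1$. For $\mathsf d<\mathsf d_2$, along (3),

$$\underline\nu\to\Phi\Big(\frac{\rho R}{\sqrt{(\ln2)^2/4+\sigma^2}}\Big),\qquad \overline\nu\to\max\{\tfrac12,\lim\underline\nu\}.$$

The second order minimax equality holds exactly when $\rho\ge0$.

**Failure of the Gaussian formula.** The next example has best responses to the optimal state distribution that lie outside $\Pi_X$. The converse in [1] does not account for such inputs.

*Proof of Proposition 3.5.* The input is $(a,x)\in\{\pm1\}\times\mathbb Z_3$ and the state is $\theta\in\{\pm1\}$. The output is $(\theta,x+N_{a\theta})$. The noise $N_{a\theta}$ has entropy $\ln2+2g-ga\theta$, and its self-information has variance $v_a$. We require

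$$0<v_-<v_+,\qquad g>0,\qquad g^2<(v_+-v_-)/2.$$

Such noise laws exist for small $g$. For $h\in(\ln2,\ln3)$, the laws on $\mathbb Z_3$ with entropy $h$ form a closed curve around the uniform law. As $h\downarrow\ln2$, this curve contains points approaching $(\frac12,\frac12,0)$, where the variance is zero. It also contains points approaching the law $(1-2p,p,p)$ of entropy $\ln2$, where the variance is some $v>0$. By continuity, any fixed $v_\pm\in(0,v)$ are attained for all $h$ sufficiently close to $\ln2$.

The output reveals the state, and each state gives a channel of positive capacity. Hence the AVC is non-symmetrizable. Let $\bar a$ and $\bar\theta$ be the means of $a$ under $P$ and of $\theta$ under $q$. If $x$ is uniform and independent of $a$, direct calculation gives $C=\ln(3/2)-2g$ and

$$f(P,q)=g\bar a\bar\theta,\qquad V(P,q)=\mathbb Ev_a+g^2(1-\bar a^2)(1-\bar\theta^2).$$

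For general $P$ we have $f\le g\bar a\bar\theta$, with equality only if $x+N_{a\theta}$ is uniform for each state of positive probability. Thus $\Pi_\Theta$ contains only the uniform law. On $\Pi_X\times\Pi_\Theta$, we have $V=V_*:=\frac12(v_++v_-)+g^2<v_+$.

Take $t=0$ and keep $x$ uniform. The choice $\bar a=0$ succeeds with probability $\frac12$ against every $q$. We improve it on two small sets of values of $U$.

Choose $z_+>z_->0$ such that

$$\gamma:=\sum_\pm z_\pm(\sqrt{v_\pm}-\sqrt{V_*})>0.$$

For a small $\epsilon>0$, put

$$u_\pm=z_\pm\sqrt{V_*},\qquad \omega_\pm=\frac{\epsilon\sqrt{v_\pm}}{\varphi(z_\pm)},\qquad B=\sum_\pm\omega_\pm\Phi(-z_\pm).$$

Since $\Phi(-z)\le\varphi(z)/z$, we may scale both $z_\pm$ up so that $\min_\pm\omega_\pm/2\ge B+\epsilon$, whatever the value of $\epsilon$.

Use $\bar a=\pm1$ on a subset of $\{u_\pm-\delta\le U\le u_\pm\}$ of probability $\omega_\pm$, and use $\bar a=0$ elsewhere. For small $\delta$, and then small $\epsilon$, such disjoint sets exist. On them $U>0$, and the old strategy had $V\le V_*$. So its success probability there was at most $B+c\epsilon\delta$.

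The new success probability on these sets is at least $\sum_\pm\omega_\pm\Phi(y_\pm)$, where

$$y_\pm=\frac{\pm\lambda g\bar\theta-u_\pm}{\sqrt{v_\pm}}.$$

If either $y_\pm$ is positive, this sum is at least $B+\epsilon$. Otherwise, convexity of $\Phi$ on $(-\infty,0]$ gives

$$\sum_\pm\omega_\pm\Phi(y_\pm)\ge B+\sum_\pm\omega_\pm\varphi(z_\pm)(y_\pm+z_\pm)=B+\epsilon\gamma,$$

because the terms in $\lambda g\bar\theta$ cancel. For small $\delta$, the gain is thus at least $\frac\epsilon2\min\{1,\gamma\}$, for all $q$ and $\lambda$. Hence $\Gamma(0)<\frac12$. ∎

## VII. Conclusion

For finite non-symmetrizable AVCs, the second order minimax theorem needs neither uniqueness of the optimal distributions nor randomized codes. The common limit is that of a Gaussian game in which the encoder adapts its input type to the source. For symmetrizable channels satisfying (R1), at distortion levels below $\mathsf d_2$, the only further effect is a floor of $L/(L+1)$ on the upper value.

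Some cases remain open. When $V_S=0$, we make no claim at the at most countably many discontinuities of $\Gamma$. We do not determine the upper value of symmetrizable channels in general when (R1) or $\mathsf d<\mathsf d_2$ fails. We also do not know whether the order $\ln n/\sqrt n$ in Theorem 3.2 is optimal.

## Appendix

*Proof of Lemma 2.1.* In the lossless case, order the words by decreasing probability. Then $w(s)\le1/P_S^k(s)=e^{J(s)}$.

In the lossy case, the type $\hat P$ of $S$ is within $\sqrt{\ln k/k}$ of $P_S$ with probability $1-O(1/k)$. Fix a sequence $s$ of such a type. Each row of $T^*$ is positive on the support of $Q^*$. For some letter $s_0$, the function $d(s_0,\cdot)$ is nonconstant on this support, since otherwise $T^*(\cdot|s')=Q^*$ for all letters $s'$ and $R=0$.

Move mass $O(\sqrt{\ln k/k})$ within row $s_0$, and round. This gives a conditional type $T$, supported on the support of $Q^*$ and within $O(\sqrt{\ln k/k})$ of $T^*$, whose distortion $\mathsf d'$ under $\hat P$ lies in $[\mathsf d-O(1/k),\mathsf d]$. Then

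$$kD(T\|Q^*|\hat P)=kD(T\|T^*|\hat P)+J(s)+\lambda^*k(\mathsf d-\mathsf d')\le J(s)+O(\ln k).$$

So an i.i.d. word drawn from $Q^*$ is within distortion $\mathsf d$ of $s$ with probability $p(s)\ge e^{-J(s)-O(\ln k)}$. In an infinite list of independent such words, the first hit comes after position $k/p(s)$ with probability at most $e^{1-k}$. Fix a list that does at least as well as the average. Delete repetitions and append the missing words, which cannot increase $w(s)$. ∎

*Proof of Lemma 6.1.* By compactness, it suffices to consider sequences $(P_m,q_m)\to(P,q)$. Let $p_m=P_m\times W_{q_m}$, and let $i_m$ be its information density. Let $g$ be the information density of $P\times W_q$ on its support, and zero elsewhere. Since $|i_m(x,y)|\le-\ln p_m(x,y)$, we have

$$\|i_m-g\|_{L^2(p_m)}\to0.$$

Because $X$ and $\Theta$ are independent, the map $h\mapsto h-\mathbb E[h|X]-\mathbb E[h|\Theta]+\mathbb Eh$ is an orthogonal projection. The squared norm of the projection of $g$ is a polynomial in $(P_m,q_m)$. Thus $V(P_m,q_m)\to V(P,q)$, which proves continuity.

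Now let $P_m,q_m$ be types, and let $\hat p$ be the joint type of the input and output. Each count $m\hat p(x,y)$ is a sum of indicators with nonpositive covariances. Its mean is $mp_m(x,y)$, and its variance is at most this mean. The input marginal of $\hat p$ is exactly $P_m$, so

$$0\le\hat I-\sum_{x,y}\hat p(x,y)i_m(x,y)=D(\hat p\|p_m)-D(\hat p_Y\|p_{m,Y})\le\chi^2(\hat p\|p_m).$$

The right side has mean at most $|\mathcal X||\mathcal Y|/m$. The same variance bound shows that $\sum_l(i_m-g)(X_l,Y_l)$ has variance $o(m)$. It remains to treat $m^{-1/2}\sum_lg(X_l,Y_l)$, after centering.

Put $\bar g(x,\theta)=\sum_yW(y|x,\theta)g(x,y)$. The sum $\sum_l\bar g(X_l,\theta_l)$ is a permutation statistic with bounded entries. By Hoeffding's combinatorial central limit theorem [23], its centered and scaled version is asymptotically normal, with variance

$$\operatorname{Var}\big(\bar g-\mathbb E[\bar g|X]-\mathbb E[\bar g|\Theta]\big).$$

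If this variance is zero, the same conclusion follows from Chebyshev's inequality.

Given the input, the terms $g(X_l,Y_l)-\bar g(X_l,\theta_l)$ are independent, centered and bounded. Their average conditional variance converges in probability to $\mathbb E\operatorname{Var}(g|X,\Theta)$. So the conditional characteristic function of their scaled sum converges in probability to the corresponding Gaussian one. The two sums are therefore asymptotically independent, and their variances add to $V(P,q)$. ∎
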